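# Inferring gene regulation with intrinsic noise: what equal mRNA lifetimes can hide

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that infer gene regulation from single-cell snapshots often give all transcripts the same degradation rate. We ask whether the pattern of degradation rates affects what can be inferred. We study the chemical master equation for $d$ genes with positive, saturating and otherwise arbitrary transcription rates, with degradation and self-regulation known. We prove that the steady-state distribution determines every such network if and only if the degradation rates take at least $d-1$ distinct values. No regulatory graph, parametric form or genericity is assumed, and mutual regulation is allowed. When lifetimes coincide, we bound the number of invisible directions in Hill-type regulatory logic by the cycle rank of an explicit graph, and show that on/off responses attain the bound. With one common lifetime, a fraction of about $1-4/d$ of the logic can be invisible. For $d\ge5$, the same criterion is necessary and sufficient among networks with no self-regulation at all.

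## I. Introduction

A cell makes and destroys its transcripts one at a time, so mRNA counts fluctuate even in a population that has stopped changing. Sequencing records the distribution of these counts but not the history of any cell. What such a distribution says about regulation is a basic question for single-cell inference [1, 2].

Maddu, Chardès and Shelley [1] introduced probability flow inference (PFI) and showed that modeling molecular noise improves the recovery of regulatory networks. Their chemical Langevin model approximates the reactions

$$
x_i\xrightarrow{\;g_i(x)\;}x_i+1,\qquad x_i\xrightarrow{\;\ell_ix_i\;}x_i-1,\qquad i\in[d]=\{1,\dots,d\}, \tag{1}
$$

which also generate their simulated gene expression data. The transcription rates $g_i$ are bounded, and all the $\ell_i$ are set to one known value. Their discussion of identifiability holds the noise fixed. There, a force $h$ is invisible when $\nabla\cdot(hp_t)=0$, and the degradation rate plays no particular role.

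Most uniqueness results also concern diffusions. Transient marginals identify linear models in the absence of certain symmetries [3], and nonlinear models for generic initial densities [4]. At steady state, a linear drift is identifiable on a known graph without two-cycles [5], and non-Gaussian noise provides further information [6]. Schwank and Drton treat nonlinear drifts on a known acyclic graph [7] and, under a concavity condition on the density, on a known graph without two-cycles [8]. These graph conditions exclude mutual repression, the standard motif of cell-fate decisions. For reaction networks, stationary data have been used to identify rate constants in the linear noise approximation [9], and individual rate functions through flux balance, given partial knowledge of the interactions [10].

Here we ask for which lifetimes $1/\ell_i$ the reactions (1) can be rewired without changing the data. The answer is exact. One pair of equal lifetimes is always harmless, while three equal lifetimes, or two equal pairs, permit an invisible rewiring of some network. We then determine how much regulatory logic each pattern of coincidences can hide, and show that the ambiguity does not require self-regulation.

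## Methodology

### Problem statement

Let $\mathbb N=\{0,1,\dots\}$, let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification, and write $|x|=\sum_ix_i$. A *network* is a continuous map $g:\bar{\mathbb N}^d\to(0,\infty)^d$. Thus every gene has a positive basal rate, and its response saturates as its regulators become abundant. The degradation rates $\ell\in(0,\infty)^d$ are fixed and known. A *class* is a maximal set $C$ of genes sharing a degradation rate, which we denote by $\ell_C$.

The marginals of (1) obey $\partial_tp_t=(\mathcal B_g+\mathcal D)p_t$, where

$$
\begin{aligned}
\mathcal B_gp(x)&=\sum_i\big[g_i(x-e_i)p(x-e_i)-g_i(x)p(x)\big],\\
\mathcal Dp(x)&=\sum_i\ell_i\big[(x_i+1)p(x+e_i)-x_ip(x)\big].
\end{aligned}
$$

Terms evaluated outside $\mathbb N^d$ are zero. Every network has a unique stationary distribution $\pi_g$, which is positive, and $p_t\to\pi_g$ (Materials and Methods).

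Some restriction is needed for $\pi_g$ to determine $g$. When $d\ge2$, a small flux can always be moved from the path $x\to x+e_1\to x+e_1+e_2$ to the path through $x+e_2$. This changes how a gene responds to its own product, so we take that response as known.

A *rewiring* is a continuous map $h:\bar{\mathbb N}^d\to\mathbb R^d$ such that each $h_i$ is independent of $x_i$. Two networks have the *same self-regulation* if they differ by a rewiring. In other words, the diagonal of the discrete Jacobian is given and all cross-regulation is unknown. In particular, any two networks without self-regulation differ by a rewiring; this is the unit-birth model studied in [11].

The networks $g$ and $g+h$ have the same stationary distribution exactly when

$$
\sum_i h_i(x)\big[\pi_g(x-e_i)-\pi_g(x)\big]=0\qquad\text{for all }x\in\mathbb N^d. \tag{2}
$$

We denote by $\mathcal K(g)$ the vector space of rewirings that solve (2), and call them *invisible*. Since $g$ is bounded below and $h$ is bounded, $g+\tau h$ is a network for all small $|\tau|$.

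### Separating genes by their lifetimes

We outline the mechanism here and give the proof in Appendix A. Suppose that the genes in a set $I$ have large counts $x\approx N\xi$, and that the remaining counts $y$ are fixed. In an averaged sense, removing one molecule of gene $i\in I$ multiplies $\pi_g$ by a factor $Nr_i$. If the rewiring acts only on the genes in $I$, stationarity and Eq. (2) become

$$
\sum_{i\in I}\ell_i\xi_i=\sup_{y'}\sum_{i\in I}g_i(\infty,y')\,r_i,\qquad \sum_{i\in I}h_i(\infty,y)\,r_i=0 .
$$

Because $\log r$ is a gradient, these are two first-order equations for one unknown function. Their compatibility requires $\sum_i\ell_ih_ir_i=0$, then $\sum_i\ell_i^2h_ir_i=0$, and so on. Changes in transcription can therefore cancel only within a class.

### Analytical case study: three genes with a common lifetime

Let $d=3$ and $\ell_1=\ell_2=\ell_3$. Appendix C constructs a permutation-symmetric network whose stationary distribution has the form $F(|x|)$. Put $u_i=\mathbf 1[x_i\ge1]$ and

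$$
h=(u_2-u_3,\;u_3-u_1,\;u_1-u_2).
$$

Both $\sum_ih_i$ and $\sum_iu_ih_i$ vanish. The left side of (2) is therefore

$$
F(|x|-1)\sum_iu_ih_i-F(|x|)\sum_ih_i=0 .
$$

The networks $g+\tau h$ and $g-\tau h$ are mirror images, with a cyclic bias in opposite directions. No amount of steady-state data distinguishes them.

## Results

### Distinct lifetimes make every rewiring visible

**Theorem 1.** *The following are equivalent.*

*(a) The rates $\ell_1,\dots,\ell_d$ take at least $d-1$ distinct values.*

*(b) $\mathcal K(g)=\{0\}$ for every network $g$. That is, two networks with the same self-regulation and the same stationary distribution are equal.*

*(c) Two networks with the same self-regulation are equal whenever their marginals agree on some interval $[0,T]$, $T>0$, starting from some distribution with a finite exponential moment.*

The proof is in Appendix B. The Ornstein–Uhlenbeck analysis of [1] gives no sign of this criterion. At steady state, with covariance $\Sigma$, the drift $A\Sigma^{-1}x$ is invisible for every skew-symmetric $A$. The matrices $A\Sigma^{-1}$ are traceless, so requiring a zero diagonal leaves at least $(d-1)(d-2)/2$ invisible directions, whatever the decay rates.

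Although our proof uses the tails of $\pi_g$, finitely many probabilities suffice in any finite-dimensional linear model.

**Corollary.** *Assume (a), and let the network be $g=g^0+h$, with $g^0$ known and $h$ in a given finite-dimensional space $\mathcal H$ of rewirings. Let $\hat\pi$ be the empirical distribution of $n$ independent samples from $\pi_g$. For every sufficiently large fixed $R$, the least-squares solution $\hat h\in\mathcal H$ of*

$$
(\mathcal B_{g^0+\hat h}+\mathcal D)\hat\pi(x)=0,\qquad |x|\le R,
$$

*satisfies $\hat h-h=O_P(n^{-1/2})$.*

### Equal lifetimes can hide most of the regulatory logic

Fix continuous response curves $u_j:\bar{\mathbb N}\to[0,1]$ with $u_j(0)=0$ and $u_j(\infty)=1$. Let $\mathcal H_u$ be the space of rewirings

$$
h_i(x)=\sum_{S\subseteq[d]\setminus\{i\}}a_{S,i}\prod_{j\in S}u_j(x_j)\prod_{j\notin S\cup\{i\}}\big(1-u_j(x_j)\big). \tag{3}
$$

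For Hill functions $u_j$, this is the BoolODE parametrization [12] used in [1], restricted to cross-regulation. The $d\,2^{d-1}$ coefficients $a_{S,i}$ are the entries of the regulatory truth tables. With the sum and product running over classes, define

$$
\beta(\ell)=d\,2^{d-1}-2^d-\sum_C\big(2^d-2^{d-|C|}\big)+\prod_C\big(|C|+1\big). \tag{4}
$$

**Theorem 2.** *For every network $g$ and all response curves $u$,*

$$
\dim\big(\mathcal K(g)\cap\mathcal H_u\big)\le\beta(\ell).
$$

*For the on/off responses $u_j(x_j)=\mathbf 1[x_j\ge1]$, some network attains equality. Moreover, $\beta(\ell)=0$ exactly when condition (a) holds.*

The proof is in Appendix C. For a common degradation rate, $\beta=(d-4)2^{d-1}+d+2$. At the sizes of the two simulated benchmark gene networks of [1], this is 23 of 80 directions for $d=5$, and 7181 of 11264 for $d=11$.

### The ambiguity persists without self-regulation

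The extremal network in Theorem 2 uses self-regulation. At the cost of one gene, this can be avoided.

**Theorem 3.** *For $d\ge2$, there is a network $g$ in which no $g_i$ depends on $x_i$ and*

$$
\dim\mathcal K(g)\ge\beta(\ell_1,\dots,\ell_{d-1}).
$$

*Consequently, for $d\ge5$, the map $g\mapsto\pi_g$ is injective on networks without self-regulation if and only if (a) holds.*

The construction is in Appendix D. Gene $d$ represses all the others, and its own regulation is obtained as a fixed point.

## Discussion

Giving all transcripts one lifetime removes a guarantee that the model would otherwise have. With distinct lifetimes and known self-regulation, a stationary population determines all cross-regulation, including feedback and non-conservative forces. With a common lifetime and $d\ge3$, it may not. This is a reason to use gene-specific degradation rates where measurements are available.

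The results have limits. They concern the master equation (1), not its Langevin approximation, and they require positive basal rates. The ambiguous networks are specially constructed. We do not claim that typical networks with equal lifetimes are ambiguous, or that the bound in Theorem 2 is attained for smooth Hill functions. The corollary gives no control of $R$ or of the constant, and both may be large.

Among networks with no self-regulation, two small patterns are not decided here: $d=3$ with three equal rates, and $d=4$ with two distinct equal pairs. The main practical question left open is how the required number of cells grows as lifetimes approach one another.

## II. Materials and Methods

### A. Standard results used in the proofs

*Foster–Lyapunov criterion* [13, 14]. Consider an irreducible chain on a countable set with generator $\mathcal L$. Suppose that $\varphi\ge0$ has finite sublevel sets and $\mathcal L\varphi\le c_1-c_2\varphi$ with $c_2>0$. Then the chain is non-explosive and ergodic, and the stationary mean of $\varphi$ is at most $c_1/c_2$. Every summable nonnegative solution of the balance equations is a multiple of the stationary distribution. For (1), take $\varphi=|x|$.

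*Alexandrov's theorem* [15, Theorem 13.51]. Let $\Lambda$ be a finite convex function on a Euclidean space. At almost every $\theta$, it is differentiable and there is a symmetric matrix $H$ such that

$$
\nabla\Lambda(\theta')=\nabla\Lambda(\theta)+H(\theta'-\theta)+o(\|\theta'-\theta\|)
$$

as $\theta'\to\theta$ through points of differentiability.

*Schauder–Tychonoff theorem.* A continuous self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.

### B. Comparison with existing methods

The closest result is [8, Theorem 3.6], which treats diffusions with linear self-regulation and assumes a known graph without two-cycles and a convex level set. Like its proof, ours propagates the vanishing of $h_i$ along the $i$th coordinate direction. Reading stationary balance as a linear system for unknown rates, as in our corollary, follows [9, 10]. Flux balance was used to obtain stationary tails in one dimension in [16].

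The exponential tilting in Appendix A is the standard device from the Gärtner–Ellis theorem [17]. The compatibility step is a nonsmooth form of the classical fact that a common solution of two Hamilton–Jacobi equations also annihilates their Poisson bracket. We know of no earlier identifiability criterion in terms of coincidences among degradation rates.

## References

1. S. Maddu, V. Chardès and M. J. Shelley, Inferring biological processes with intrinsic noise from cross-sectional data, arXiv:2410.07501.
2. C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky and A. M. Klein, Fundamental limits on dynamic inference from single-cell snapshots, PNAS **115**, E2467 (2018).
3. V. Guan et al., Identifying drift, diffusion, and causal structure from temporal snapshots, arXiv:2410.22729.
4. P. Yu and Q. Li, On the identifiability of autonomous stochastic differential equations from time marginals, arXiv:2612.19814.
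5. P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen, Identifiability in continuous Lyapunov models, SIAM J. Matrix Anal. Appl. **44**, 1799 (2023).
6. C. O. Recke and N. R. Hansen, Identifiability and estimation in continuous Lyapunov models, arXiv:2603.17142.
7. R. Schwank and M. Drton, Non-parametric recovery of causal diffusion mechanisms from steady-state observations, arXiv:2606.30467.
8. R. Schwank and M. Drton, Fingerprints of feedback cycles in stationary diffusions, arXiv:2611.11288.
9. T. W. Grunberg and D. Del Vecchio, Identifiability of chemical reaction networks with intrinsic and extrinsic noise from stationary distributions, SIAM J. Appl. Dyn. Syst. **22**, 2206 (2023).
10. T. Wittenstein, N. Leibovich and A. Hilfinger, Quantifying biochemical reaction rates from static population variability within incompletely observed complex networks, PLoS Comput. Biol. **18** (2022).
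11. D. F. Anderson, Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks, arXiv:2605.15401.
12. A. Pratapa et al., Benchmarking algorithms for gene regulatory network inference from single-cell transcriptomic data, Nat. Methods **17**, 147 (2020).
13. S. P. Meyn and R. L. Tweedie, Stability of Markovian processes III, Adv. Appl. Probab. **25**, 518 (1993).
14. J. R. Norris, *Markov Chains* (Cambridge University Press, 1997), Section 3.5.
15. R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis* (Springer, 1998).
16. C. Xu, M. C. Hansen and C. Wiuf, The asymptotic tails of limit distributions of continuous-time Markov chains, Adv. Appl. Probab. **56**, 693 (2024).
17. A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).

## Appendix A: Tails of the stationary distribution

### 1. Notation and preliminaries

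Fix a network $g$ and write $\pi=\pi_g$. At each state, any single incoming flux is at most the total outgoing flux. Since $g$ is bounded above and below, there is $M\ge1$ with

$$
\pi(x-e_i)\le M(1+|x|)\pi(x),\qquad (x_i+1)\pi(x+e_i)\le M(1+|x|)\pi(x). \tag{A1}
$$

Iterating the first inequality gives a lower bound on $\pi$. Balancing the fluxes between the levels $|x|=s$ and $|x|=s+1$ gives an upper bound. After enlarging $M$,

$$
\pi(x)\ge\frac{\pi(0)}{M^{|x|}(|x|+1)!},\qquad \sum_{|x|=s}\pi(x)\le\frac{M^s}{s!}. \tag{A2}
$$

For the rest of this appendix, fix a nonempty $I\subseteq[d]$ and write states as $(x,y)\in\mathbb N^I\times\mathbb N^{[d]\setminus I}$. The variable $y$ is absent if $I=[d]$. Put $\bar\pi(x)=\sum_y\pi(x,y)$.

**Lemma.** *For every $y$ and $\delta>0$ there is $M_{y,\delta}$ such that $\bar\pi(x)\le M_{y,\delta}\,e^{\delta|x|}\pi(x,y)$ for all $x$.*

*Proof.* By (A1), $\pi(x,0)/\pi(x,y)$ is bounded by a polynomial in $|x|$. So we may take $y=0$. Let $s=|x|\ge1$ and $0<\tau<1$.

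If $|y'|=k\le\tau s$, the second inequality in (A1) gives $\pi(x,y')\le(2Ms)^k\pi(x,0)/\prod_jy'_j!$. Hence

$$
\sum_{|y'|\le\tau s}\frac{\pi(x,y')}{\pi(x,0)}\le\sum_{k\le\tau s}\frac{(2dMs)^k}{k!}\le\tau^{-\tau s}e^{2dM\tau s}.
$$

Choose $\tau$ so small that this is at most $e^{\delta s}$. For the remaining terms, (A2) and $(s+k)!\ge s!\,k!$ give

$$
\sum_{|y'|>\tau s}\frac{\pi(x,y')}{\pi(x,0)}\le\frac{(s+1)M^{2s}}{\pi(0)}\sum_{k>\tau s}\frac{M^k}{k!},
$$

which tends to zero as $s\to\infty$. ∎

### 2. Cancellation within a class

**Proposition.** *There is a vector $r^I\in(0,\infty)^I$, depending only on $g$, $\ell$ and $I$, with the following property. Let $h\in\mathcal K(g)$, and let $z\in\bar{\mathbb N}^d$ have its infinite coordinates exactly in $I$. Suppose that $h_j(z)=0$ whenever $0<z_j<\infty$. Then*

$$
\sum_{i\in I\cap C}r_i^I\,h_i(z)=0\qquad\text{for every class }C.
$$

*Proof. Step 1: a convex limit.* For integers $N\ge1$ and $\theta\in\mathbb R^I$, set

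$$
w(x)=N^{|x|}\exp\Big(\theta\cdot x-\frac{\|x\|^2}{2N}\Big),\qquad \Lambda_N(\theta)=\frac1N\log\sum_x\bar\pi(x)w(x),
$$

where $\|\cdot\|$ is the Euclidean norm. Each $\Lambda_N$ is convex, and (A2) gives

$$
N^{-1}\log\pi(0)\le\Lambda_N(\theta)\le M+\|\theta\|^2/2 .
$$

Along a subsequence, which we fix, $\Lambda_N$ converges locally uniformly to a convex function $\Lambda$ with $0\le\Lambda\le M+\|\theta\|^2/2$.

Define $\Lambda_{N,y}$ in the same way, with $\pi(\cdot,y)$ in place of $\bar\pi$. By the lemma,

$$
\Lambda_N(\theta-\delta\mathbf 1)-N^{-1}\log M_{y,\delta}\le\Lambda_{N,y}(\theta)\le\Lambda_N(\theta).
$$

Thus $\Lambda_{N,y}$ has the same limit $\Lambda$ for every $y$.

*Step 2: concentration.* Suppose that $\Lambda$ is differentiable at $\theta$, and define

$$
\xi=\nabla\Lambda(\theta),\qquad r_i=e^{\theta_i-\xi_i}.
$$

Let $\mathbb E_N$ be expectation under the probability proportional to $\pi(x,y)w(x)$, and let $\mathbb E_{N,y}$ be the expectation conditional on a fixed $y$. Under either law and for $t>0$, Chernoff's inequality bounds the probability that $\pm(x_i/N-\xi_i)>\delta$ by

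$$
\exp\Big(N\big[\Lambda(\theta\pm te_i)-\Lambda(\theta)\mp t\xi_i-t\delta+o(1)\big]\Big).
$$

For small $t$ this tends to zero. By Jensen's inequality, $\mathbb Ee^{2|x|/N}\le(\mathbb Ee^{2|x|})^{1/N}$, which stays bounded under either law by Step 1. So $x/N\to\xi$ in probability and in $L^1$.

We also have

$$
\frac{w(x+e_i)}{Nw(x)}=e^{\theta_i-(x_i+1/2)/N}, \tag{A3}
$$

which is bounded and converges to $r_i$ in probability.

Multiply the first inequality of (A1) at $(x,0)$ by $w(x)$, sum over $x$, and divide by $N\sum_x\pi(x,0)w(x)$. Shifting the index and using (A3) gives $r_i\le M|\xi|$. If $\theta\in(R,R+1)^I$, convexity gives $0\le\xi_j\le\Lambda(\theta+e_j)-\Lambda(\theta)=O(R^2)$. Therefore

$$
\xi_i=\theta_i-\log r_i\ge R-O(\log R).
$$

Fix $R>0$ so large that this is positive. Let $\Theta$ be the set of points of $(R,R+1)^I$ at which the conclusion of Alexandrov's theorem holds.

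For $\theta\in\Theta$, every $x_i$ tends to infinity in probability. By uniform continuity on $\bar{\mathbb N}^d$, we may then replace $g(x,y)$ and $h(x,y)$ by $g(\infty,y)$ and $h(\infty,y)$ in the limits below, uniformly in $y$.

*Step 3: the limit of the balance equations.* We claim that, on $\Theta$,

$$
\sum_{i\in I}\ell_i\xi_i=\sigma(r),\qquad\text{where }\ \sigma(r)=\sup_y\sum_{i\in I}g_i(\infty,y)\,r_i. \tag{A4}
$$

Fix $y$. Dropping nonnegative incoming terms from the balance at $(x,y)$ gives

$$
\sum_{i\in I}g_i(x-e_i,y)\,\pi(x-e_i,y)\le\Big(\sum_{i\in I}\ell_ix_i+O_y(1)\Big)\pi(x,y).
$$

Summing against $w$ and normalizing as in Step 2 yields $\sum_{i\in I}g_i(\infty,y)r_i\le\sum_{i\in I}\ell_i\xi_i$. The vector $\xi$ is the same for every $y$, so $\sigma(r)\le\sum_{i\in I}\ell_i\xi_i$.

For the reverse inequality, sum the full balance equation against the bounded function $w(x)$, over both $x$ and $y$. The reactions of genes outside $I$ cancel, leaving

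$$
\mathbb E_N\sum_{i\in I}\Big[g_i(x,y)\Big(\frac{w(x+e_i)}{w(x)}-1\Big)+\ell_ix_i\Big(\frac{w(x-e_i)}{w(x)}-1\Big)\Big]=0 .
$$

Since $\theta_i>0$, we have $x_iw(x-e_i)/w(x)\le(x_i/N)e^{x_i/N}\le e^{2|x|/N}$, which has bounded expectation. Dividing by $N$ gives

$$
\sum_{i\in I}\ell_i\xi_i=\lim_N\mathbb E_N\sum_{i\in I}g_i(\infty,y)\,r_i\le\sigma(r).
$$

This proves (A4). Note that $\sigma$ is Lipschitz, because $g$ is bounded.

*Step 4: the limit of Eq. (2).* Let $h$ and $z=(\infty,y)$ be as in the statement. Sum (2) at $(x,y)$ against $w(x)$, and divide by $N\sum_x\pi(x,y)w(x)$. The terms behave as follows.

- The terms $-h_i\pi(x,y)$ contribute $O(1/N)$.
- For $i\in I$, the incoming term converges to $h_i(z)r_i$, by (A3).
- For $j\notin I$ with $y_j=0$, there is no incoming term.
- For $j\notin I$ with $y_j>0$, (A1) bounds the incoming term by $M\,\mathbb E_{N,y}\big[|h_j(x,y)|(1+|x|+|y|)/N\big]$. This tends to zero because $h_j(z)=0$.

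Hence $(h_i(z))_{i\in I}$ belongs to the subspace

$$
\mathcal V=\{a\in\mathbb R^I:\ a\cdot r(\theta)=0\text{ for all }\theta\in\Theta\}.
$$

*Step 5: invariance of $\mathcal V$.* Let $a\in\mathcal V$ and $\theta\in\Theta$. Put $v=(a_ir_i(\theta))_{i\in I}$ and $J=\mathrm{Id}-H$, where $H$ is the symmetric matrix in Alexandrov's theorem.

Since $\Theta$ is dense in an open box, for any direction $e$ we can choose $\theta_t\in\Theta$ with $\theta_t=\theta+te+o(t)$ as $t\downarrow0$. Taking logarithms coordinatewise,

$$
\log r(\theta_t)=\log r(\theta)+tJe+o(t).
$$

The identity $a\cdot r(\theta_t)=0$ then gives $v\cdot Je=0$. As $e$ is arbitrary and $J$ is symmetric, $Jv=0$.

Now take $e=v$. Then $r(\theta_t)=r(\theta)+o(t)$, while $\xi(\theta_t)=\xi(\theta)+tv+o(t)$. Equation (A4) and the Lipschitz property of $\sigma$ give $\sum_i\ell_iv_i=0$. This holds at every $\theta\in\Theta$, so $(\ell_ia_i)_{i\in I}\in\mathcal V$.

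Thus $\mathcal V$ is invariant under $\operatorname{diag}(\ell_i)_{i\in I}$, and hence under every polynomial in this matrix. These polynomials include the coordinate projection onto $I\cap C$ for each class $C$. The proposition follows with $r^I=r(\theta)$ for any fixed $\theta\in\Theta$. ∎

## Appendix B: Proof of Theorem 1 and the corollary

**(a) implies (b).** Relabel the genes so that $\ell_2,\dots,\ell_d$ are distinct, and let $h\in\mathcal K(g)$. Say that gene $j$ is *active* at $z\in\bar{\mathbb N}^d$ if $z_j>0$ and $h_j(z)\ne0$. The support of $z$ is $\{j:z_j>0\}$.

We claim that if some gene is active at $z$, then gene 1 is active at some point with the same support.

Among the points with that support at which some gene is active, choose $z'$ with the most infinite coordinates. Every gene $j$ active at $z'$ has $z'_j=\infty$. Otherwise we could raise $z'_j$ to infinity without changing $h_j$, contradicting the choice of $z'$. The proposition therefore applies at $z'$. It shows that the class of an active gene contains a second active gene. Since $\ell_2,\dots,\ell_d$ are distinct, one of the two is gene 1. This proves the claim.

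Now let $x\in\mathbb N^d$ have $x_1=0$, and let $j\ne1$. The support of $x+e_j$ omits gene 1, so the claim gives $h_j(x)=h_j(x+e_j)=0$. Equation (2) at $x$ reduces to $-h_1(x)\pi_g(x)=0$. Since $h_1$ is continuous and independent of $x_1$, it vanishes identically. By the claim, no gene is active anywhere. Each $h_j$ therefore vanishes where $x_j>0$, and so everywhere.

**(b) implies (a).** If (a) fails, Theorem 2 provides a network with $\dim\mathcal K(g)\ge\beta(\ell)>0$. The proof of Theorem 2 does not use Theorem 1.

**(b) is equivalent to (c).** By (A2), stationary distributions have exponential moments, so (c) implies (b).

For the converse, put $\|p\|_a=\sum_xe^{a|x|}|p(x)|$, and suppose that $\|p_0\|_a<\infty$ for some $a>0$. The total count at time $t$ is stochastically dominated by the initial count plus an independent Poisson variable of mean $\sum_i\sup g_i/\ell_i$. Hence $\sup_t\|p_t\|_a<\infty$.

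The jump rates grow linearly, so there is $M'$ such that

$$
\|(\mathcal B_g+\mathcal D)p\|_{a'}\le\frac{M'}{a''-a'}\,\|p\|_{a''}\qquad\text{for }0\le a'<a''\le a .
$$

Applying this $k$ times with equal gaps gives $|\partial_t^kp_t(x)|\le(M'k/a)^k\|p_t\|_a$. So each $p_t(x)$ is real analytic in $t>0$. Two evolutions that agree on $[0,T]$ therefore agree at all times and have the same stationary limit. Now apply (b). ∎

**Proof of the corollary.** By (b), the linear map $h'\mapsto\mathcal B_{h'}\pi_g$ is injective on $\mathcal H$. Since $\mathcal H$ is finite-dimensional, the map remains injective when its values are restricted to $|x|\le R$, for all large $R$. Near $\pi_g$, the least-squares solution is then a smooth function of the finitely many probabilities $\hat\pi(x)$ with $|x|\le R+1$. It equals $h$ at $\hat\pi=\pi_g$, and those probabilities have error $O_P(n^{-1/2})$. ∎

## Appendix C: Proof of Theorem 2

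### 1. A graph with cycle rank $\beta(\ell)$

Define a bipartite graph $\Gamma$ as follows. Its *lower* vertices are the subsets $S\subseteq[d]$. Its *upper* vertices are the pairs $(U,C)$, where $U\subseteq[d]$ and $C$ is a class meeting $U$. For each $i\notin S$, an edge labeled $(S,i)$ joins $S$ to $(S\cup\{i\},C)$, where $C$ is the class of $i$. The edges thus index the coefficients in (3).

There are $d\,2^{d-1}$ edges and $2^d+\sum_C(2^d-2^{d-|C|})$ vertices. No upper vertex is isolated. Two lower vertices share a neighbor exactly when they differ by exchanging two genes of one class. The components are therefore indexed by the vectors $(|S\cap C|)_C$, and there are $\prod_C(|C|+1)$ of them. So (4) is the cycle rank of $\Gamma$.

If (a) holds, the classes are singletons except for at most one pair, and substitution in (4) gives $\beta=0$. Otherwise, after relabeling, one of two cases occurs:

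- $\ell_1=\ell_2=\ell_3$. Then $\Gamma$ has a cycle through $\{1\},\{2\},\{3\}$.
- $\ell_1=\ell_2\ne\ell_3=\ell_4$. Then $\Gamma$ has a cycle through $\{1,3\},\{2,3\},\{2,4\},\{1,4\}$.

In both cases $\beta>0$.

### 2. Upper bound

Choose a spanning tree in each component of $\Gamma$. Exactly $\beta(\ell)$ edges lie outside this forest. It suffices to show that $h\in\mathcal K(g)\cap\mathcal H_u$ is zero if its coefficients vanish on those edges.

Suppose not, and let $m$ be the least value of $|S|$ among the nonzero coefficients $a_{S,i}$.

Take any $S$ with $|S|=m$, and a state $x$ with support $S$ and $\prod_{j\in S}u_j(x_j)\ne0$. By minimality of $m$, we have $h_i(x)=0$ for $i\in S$, and $h_i(x)=a_{S,i}\prod_{j\in S}u_j(x_j)$ for $i\notin S$. Equation (2) gives

$$
\sum_{i\notin S}a_{S,i}=0. \tag{C1}
$$

Next take any $U$ with $|U|=m+1$. Apply the proposition at the point that is infinite on $U$ and zero elsewhere. For every class $C$,

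$$
\sum_{i\in U\cap C}r_i^U\,a_{U\setminus\{i\},i}=0. \tag{C2}
$$

The edges with $|S|=m$ and $a_{S,i}\ne0$ form a nonempty forest, which has a leaf. At that vertex, (C1) or (C2) has exactly one nonzero term. This is a contradiction.

### 3. A distribution with $\beta(\ell)$ invisible directions

Let $s_C(x)=\sum_{i\in C}x_i$, and let $k_C(x)$ be the number of genes $i\in C$ with $x_i>0$. For $\varepsilon>0$, put

$$
W(x)=\prod_C\frac{\varepsilon^{s_C(x)}}{(s_C(x)+1)!}. \tag{C3}
$$

Consider edge weights $a$ that sum to zero at every vertex of $\Gamma$. Because $\Gamma$ is bipartite, these are its circulations, and they form a space of dimension $\beta(\ell)$.

With on/off responses, (3) reads $h_i(x)=a_{U\setminus\{i\},i}$, where $U$ is the support of $x$. For $i\in U\cap C$, the value $W(x-e_i)$ depends on $i$ only through $C$. Call it $W_C^-(x)$. Then

$$
\mathcal B_hW(x)=\sum_{C:\,U\cap C\ne\emptyset}\big(W_C^-(x)-W(x)\big)\sum_{i\in U\cap C}a_{U\setminus\{i\},i}\;-\;W(x)\sum_{i\notin U}a_{U,i}=0. \tag{C4}
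$$

### 4. A network with this stationary distribution

It remains to find a network with $\pi_g\propto W$. We let the classes evolve independently, so it is enough to treat one class $C$. Take $\varepsilon\le1/(2d)$. For $x\in\mathbb N^C$, set

$$
g_i(x)=\varepsilon\ell_C\,\frac{\psi(x+e_i)}{k_C(x+e_i)},
$$

where $\psi$ is a function on $\mathbb N^C\setminus\{0\}$ to be chosen. Write $s=|x|$. For $x\ne0$, the equation $(\mathcal B_g+\mathcal D)W(x)=0$ is equivalent to

$$
\psi(x)=\frac1{s+1}\Big[s-\varepsilon\,\frac{s+|C|}{s+2}+\varepsilon\sum_{i\in C}\frac{\psi(x+e_i)}{k_C(x+e_i)}\Big].
$$

The right side maps bounded nonnegative functions to themselves and is a contraction in the supremum norm. Its unique fixed point is permutation-symmetric. It satisfies $\psi\ge(s-\tfrac12)/(s+1)\ge\tfrac14$, and $\psi\to1$ as $s\to\infty$. Since $k_C$ is continuous on $\bar{\mathbb N}^C$, the rates $g_i$ extend to a network.

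The sum of $(\mathcal B_g+\mathcal D)W$ over all states is zero, so balance also holds at the origin. Hence $\pi_g\propto W$, and (C4) shows that the bound is attained. ∎

## Appendix D: Proof of Theorem 3

### 1. The candidate networks

Write states as $(x,y)\in\mathbb N^{d-1}\times\mathbb N$. In this appendix, the classes, the function $W$ of (C3), and the operators $\mathcal B$ and $\mathcal D$ refer to the first $d-1$ genes. Put

$$
L=\sum_{i<d}\ell_i,\qquad \ell_*=\min_{i<d}\ell_i,\qquad \varepsilon=\frac{\ell_*}{4L},\qquad b_i(x)=\frac{\varepsilon\ell_i}{k_C(x+e_i)}\quad(i\in C).
$$

Each $b_i$ is positive, continuous and independent of $x_i$. A direct computation gives $(\mathcal B_b+\mathcal D)W=\kappa W$, where

$$
\kappa(x)=\sum_C\ell_C\Big(\mathbf 1[s_C>0]+\varepsilon\,\frac{s_C+|C|}{s_C+2}\Big)-\sum_{i<d}b_i(x).
$$

The function $\kappa$ extends continuously to $\bar{\mathbb N}^{d-1}$ and is at least $3\ell_*/4$ away from the origin. At the origin, $\kappa(0)=-\omega$ with $\omega=\varepsilon L/2$. Since $\sum_x\kappa W=0$ and $W(0)=1$, we have $\sum_{x\ne0}\kappa W=\omega$.

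Set $A=2\sup\kappa/\ell_*$. Let $\mathcal G$ be the set of functions $\gamma$ on $\mathbb N^{d-1}$ such that

$$
\gamma(0)=\omega,\qquad \kappa(x)\le\gamma(x)\le\kappa(x)+\frac{\ell_dA}{|x|}\quad(x\ne0).
$$

This set is convex, and compact and metrizable in the product topology. Each member extends to a positive continuous function on $\bar{\mathbb N}^{d-1}$. For $\gamma\in\mathcal G$ and $0<\eta\le1$, the rates

$$
g_i(x,y)=\begin{cases}b_i(x),&y=0,\\ \eta\varepsilon\ell_i,&y\ge1,\end{cases}\quad(i<d),\qquad g_d(x,y)=\gamma(x) \tag{D1}
$$

therefore define a network without self-regulation. We will choose $\eta$ and $\gamma$ so that $\pi_g(\cdot,0)\propto W$.

### 2. An auxiliary chain

On $\{y\ge1\}$, run the network (D1) with the transitions from $y=1$ to $y=0$ removed. Add jumps from $(0,1)$ to $(x,1)$ at rate $\ell_d\kappa(x)W(x)/(2\omega)$, for each $x\ne0$.

This chain is irreducible. It satisfies the Foster–Lyapunov criterion with $\varphi=|x|+y$, with constants independent of $\gamma$ and $\eta$. Its stationary distribution $\nu_\gamma$ thus has a uniformly bounded mean, and gives mass at least $1/2$ to a fixed finite set. Some state of that set has probability bounded below. Follow degradation steps from that state to $(0,1)$, comparing incoming and outgoing flux at each step as in (A1). This bounds $\nu_\gamma(0,1)$ below, uniformly in $\gamma$ and $\eta$.

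Let $q_\gamma$ be the multiple of $\nu_\gamma$ with $q_\gamma(0,1)=2\omega/\ell_d$. Its total mass is at most a constant $M_0$ independent of $\gamma$ and $\eta$. With this normalization, the added jumps contribute a net inflow $\kappa(x)W(x)$ at $(x,1)$ for every $x$, including $x=0$.

For fixed $\eta$, each value $q_\gamma(x,y)$ is continuous in $\gamma$. Indeed, if $\gamma_n\to\gamma$ pointwise, the distributions $\nu_{\gamma_n}$ are tight. Each balance equation involves finitely many probabilities, so every limit point solves the balance equations for $\gamma$ and equals $\nu_\gamma$.

### 3. A comparison bound

Put $Q(x)=\sum_{y\ge1}q_\gamma(x,y)$ and $\mathcal F=\mathcal B_{\eta\varepsilon\ell}+\mathcal D$. Summing the balance equations over $y$ gives

$$
\mathcal FQ=-\kappa W.
$$

Define $\bar Q(0)=M_0$ and $\bar Q(x)=AW(x)/|x|$ for $x\ne0$. At a state $x\ne0$, the terms of $\mathcal F\bar Q$ satisfy the following bounds.

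- The inflow by transcription is at most $3\eta LA\,W(x)$ if $|x|\ge2$, and at most $2\eta LM_0W(x)$ if $|x|=1$.
- The inflow by degradation is at most $\varepsilon LA\,W(x)=\ell_*AW(x)/4$.
- The outflow is at least $\ell_*AW(x)$.

Fix $\eta$ so small that $3\eta L(A+M_0)\le\ell_*A/4$. Then $\mathcal F\bar Q\le-\ell_*AW/2\le-\kappa W$ away from the origin. So $f=Q-\bar Q$ satisfies $f(0)\le0$, and $\mathcal Ff(x)\ge0$ for $x\ne0$.

Suppose that $P=\{f>0\}$ is nonempty, and sum $\mathcal Ff$ over $P$. The sum converges absolutely, because $\sum_x(1+|x|)|f(x)|<\infty$. Transitions within $P$ cancel, and transitions into $P$ contribute at most zero. Transitions out of $P$ contribute a strictly negative amount, since a point of $P$ with minimal $|x|$ has a degradation step leaving $P$. This contradicts $\mathcal Ff\ge0$ on $P$. Hence

$$
0\le q_\gamma(x,1)\le Q(x)\le\frac{AW(x)}{|x|}\qquad(x\ne0). \tag{D2}
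$$

### 4. The fixed point

Define

$$
(\mathcal T\gamma)(x)=\kappa(x)+\ell_d\,\frac{q_\gamma(x,1)}{W(x)}.
$$

We have $(\mathcal T\gamma)(0)=-\omega+2\omega=\omega$. Together with (D2), this shows that $\mathcal T$ maps $\mathcal G$ into itself. It is continuous, so the Schauder–Tychonoff theorem gives a fixed point $\gamma$. For this $\gamma$,

$$
\gamma(x)W(x)-\ell_d\,q_\gamma(x,1)=\kappa(x)W(x)\qquad\text{for all }x. \tag{D3}
$$

Consider the finite measure equal to $W$ on $\{y=0\}$ and to $q_\gamma$ on $\{y\ge1\}$. Under the network (D1), the left side of (D3) is its net flux from $(x,0)$ to $(x,1)$. At $(x,0)$, this flux cancels the surplus $(\mathcal B_b+\mathcal D)W=\kappa W$. At $(x,1)$, it replaces the inflow from the added jumps. The equations for $y\ge2$ are those of the auxiliary chain. The measure is therefore proportional to $\pi_g$.

For each rewiring $h$ of the first $d-1$ genes constructed for (C4), define

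$$
\tilde h_i(x,y)=h_i(x)\,\mathbf 1[y=0]\quad(i<d),\qquad \tilde h_d=0.
$$

This is a rewiring, and it solves (2) because $\pi_g(\cdot,0)\propto W$. Hence $\dim\mathcal K(g)\ge\beta(\ell_1,\dots,\ell_{d-1})$.

Finally, suppose that $d\ge5$ and (a) fails. An equal triple or two equal pairs involve at most four genes, so we can label some other gene $d$. Then $\beta(\ell_1,\dots,\ell_{d-1})>0$. For a nonzero $\tilde h$ and small $\tau\ne0$, the networks $g$ and $g+\tau\tilde h$ are distinct, have no self-regulation, and share a stationary distribution. If (a) holds, injectivity follows from Theorem 1. ∎
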